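# Noise Sensitivity Determines the Query Complexity of Sparse Shapley Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for Shapley value estimation scale with the variance of the game or of its regression residual. We identify the quantity that replaces this variance when queries are chosen adaptively. Let $\omega(h)$ bound the mean absolute change of a $[0,1]$-valued game when players are toggled at rate $h$. For $s$-sparse Shapley vectors and every envelope $\omega$ satisfying mild regularity conditions, the minimax squared error with $m$ evaluations is

$$\frac{s}{m}\,\min_{1/s\le h\le 1/2}\frac{\omega(h)^2}{h}$$

up to logarithmic factors, for budgets between $s\,\mathrm{polylog}(n)$ and $e^{cs}$. The upper bound comes from a two-round estimator, which also has a best-$s$-term guarantee for every real-valued game.

We then determine the minimax error, when $m\le n$, for bounded games within distance $\sigma$ of a game of total influence $V\ge1$. For $V\sigma\le1$, and up to logarithmic factors in error and budget, reaching error $\sigma$ takes $(V/\sigma)^3$ evaluations. Without the perturbation, $(V/\sigma)^2$ suffice. Both lower bounds hold against fully adaptive algorithms.

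## 1 Introduction

The Shapley value [Shapley, 1953] is a standard way to attribute a prediction to features or to training data. For a game $v:2^{[n]}\to\mathbb R$, write $D_iv(S)=v(S\cup\{i\})-v(S\setminus\{i\})$. Then

$$\phi_i=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}D_iv(S). \tag{1}$$

Evaluations of $v$ are expensive, and in high dimensions one can afford far fewer than $n$ of them.

Let $L_\star$ be the optimal loss of the Kernel SHAP regression. Musco and Witter [2025] achieve squared error $\epsilon nL_\star$ with $\widetilde O(n/\epsilon)$ evaluations. Parada et al. [2026] achieve it with $\widetilde O(s^2/\epsilon)$ evaluations when only $s$ players matter. They ask whether $s^2$ is the true dependence, and what survives when sparsity is only approximate.

The exponent of $s$ is only part of this question, because the residual $nL_\star$ can be the wrong measure of difficulty. For a weighted voting game on $s$ players it can be of constant order, so even a bound linear in $s$ gives squared error $s/m$. Yet binary search finds the pivotal player of a random permutation with $O(\log n)$ queries, which gives squared error $O(\log n/m)$. Binary search needs exact monotonicity, which a trained model rarely has. We ask which property of a game makes such savings possible, and how they degrade when it holds only approximately.

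**Our Contributions.** The relevant property is noise sensitivity: how much the value changes when a random fraction of the players is toggled.

- We give a two-round estimator for arbitrary real-valued games. Its error is at most the best $s$-term approximation error of $\phi$ plus $\widetilde O(\sqrt{s\Gamma_h/m})$, where $\Gamma_h$ measures noise sensitivity at a scale $h$ chosen by the user (Theorem 6). The residual guarantee with $\widetilde O(s/\epsilon)$ evaluations per iteration is the case $h=1/2$ (Corollary 7).
- For bounded games with $s$-sparse Shapley vectors, we show that the best choice of $h$ is minimax optimal for every regular noise-sensitivity envelope, up to logarithms and in the budget range of Theorem 8.
- For $m\le n$, we find the minimax error for bounded games that are $\sigma$-close to a game of total influence $V\ge1$ (Theorem 9). The perturbation acts as noise of variance $\min\{1,V\sigma\}$, which can be much larger than $\sigma^2$. Proving this against adaptive algorithms requires a new hard distribution.

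Some instances of Theorem 8 follow.

| Envelope $\omega(h)$ | Minimax squared error, up to logarithms |
|---|---|
| $h^\alpha$ with $0\le\alpha\le1/2$ | $s/m$ |
| $h^\alpha$ with $1/2\le\alpha\le1$ | $s^{2-2\alpha}/m$ |
| $\min\{1,Vh+\sigma\}$ with $V\ge1$, $\sigma\le1$ | $\min\{s,\ V^2+sV\sigma\}/m$ |

**Related Work.** **Shapley value estimation.** Regression estimators are analyzed by Musco and Witter [2025] and Chen et al. [2025]. Li et al. [2026] obtain Euclidean error $\epsilon$ for bounded games with $O(n\epsilon^{-2}\log(1/\delta))$ queries. Sparsity is exploited by Jia et al. [2019], Lin et al. [2022] and, closest to this work, Parada et al. [2026]. Rundel et al. [2026a,b] select coalitions adaptively using Gaussian process surrogates and report empirical gains. Uribarri and Matakos [2026] prove lower bounds for exact computation.

**Influence and noise sensitivity.** These are central notions in the analysis of Boolean functions [Benjamini et al., 1999, O'Donnell, 2014]. Query algorithms are known for the total influence [Ron et al., 2011] and the maximum influence [Bao et al., 2027]. Those are scalar quantities, whereas we recover a whole signed vector.

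**Techniques.** Our estimator combines CountSketch hashing [Charikar et al., 2002], bit tests [Cormode and Muthukrishnan, 2005], multilevel Monte Carlo [Giles, 2008], and the exchangeability behind conditional importance resampling [Andrieu et al., 2010]. The lower bound uses random subcubes, in the spirit of the random DNFs of Talagrand [1996], and chaining along bit-sampling partitions [Indyk and Motwani, 1998]. That Gaussian posteriors keep their form under adaptive queries is classical [Traub et al., 1988].

## 2 Preliminaries

Throughout, $n\ge2$ and $H=\sum_{k=1}^n1/k$. The symbols $c,C$ denote positive absolute constants, and tildes hide powers of $\log(nm)$. The vector $[x]_s$ keeps the $s$ largest entries of $x$ in magnitude. We identify coalitions with their indicator vectors.

**The regression view.** Let $r(S)=v(S)-v(\emptyset)-\sum_{i\in S}\phi_i$. The optimal Kernel SHAP loss is

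$$L_\star=\sum_{0<|S|<n}\frac{r(S)^2}{\binom n{|S|}|S|(n-|S|)}.$$

An estimate is *efficient* if its entries sum to $v([n])-v(\emptyset)$. An efficient $\widehat\phi$ has loss $L_\star+\|\widehat\phi-\phi\|_2^2/n$ [Parada et al., 2026, Section 3.3].

**Windows.** A random *window* $(R,A)$ is drawn as follows. Choose $k\in[n]$ with probability $1/(kH)$, and let $R$ be a uniform set of $k$ players. Let $A$ be $\emptyset$ or $[n]\setminus R$ with equal probability. A random coalition of the window is $S=A\cup S_0$, with $S_0$ a uniform subset of $R$. We write $\|v\|_{L_2}^2=\mathbb E\,v(S)^2$, and $\mathbb E_i$ for the average over subsets of $[n]\setminus\{i\}$ used in (1).

**Lemma 1** (Window identity). *For every player $i$ and every function $f$,*

$$\mathbb E_i f=H\,\mathbb E\big[\mathbf 1\{i\in R\}f(S\setminus\{i\})\big].$$

**Noise sensitivity and influence.** Obtain $S'$ from $S$ by toggling each player of $R$ independently with probability $h\le1/2$. For $q\in\{1,2\}$, define

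$$\mathrm{NS}_q(h)=\mathbb E|v(S)-v(S')|^q,\qquad I_q(v)=\sum_i\mathbb E_i|D_iv|^q,\qquad \Gamma_h(v)=\frac{\mathrm{NS}_1(h)^2}{h}+\mathrm{NS}_2(h).$$

We call $I_1$ the *total influence*. It bounds $\|\phi\|_1$ and can be small even when no player is a dummy. It is at most $1$ for monotone $[0,1]$-valued games, and at most $d$ for averages of depth-$d$ decision trees with leaves in $[0,1]$. Adding dummy players changes neither $I_1$ nor $I_2$.

**Lemma 2** (Comparisons).

*(a) $\mathrm{NS}_q(h)\le hI_q(v)$ for $q\in\{1,2\}$.*

*(b) $\|\phi\|_2\le2H\|v\|_{L_2}$.*

*(c) $\sqrt{\Gamma_h}$ is a seminorm, and an additive game with weights $a$ has $\Gamma_h\le2\|a\|_2^2$.*

*(d) $\Gamma_{1/2}(r)\le6nL_\star$.*

Both lemmas are proved in Appendix A.

**Minimax error.** For a class $\mathcal G$ of games, $\mathcal E_m(\mathcal G)$ is the infimum of all $\epsilon$ with the following property. Some randomized adaptive algorithm, making at most $m$ queries, achieves $\|\widehat\phi-\phi\|_2\le\epsilon$ with probability at least $2/3$ on every game in $\mathcal G$.

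## 3 Sample-Efficient Estimation at a Given Scale

### 3.1 The Algorithm

Fix $b=2^D\ge2$ and $h=1/b$. The estimator merges the players into $b$ random groups and then searches for the groups that change the value.

**Hashing.** Draw a window $(R,A)$, a uniform $x\in\{0,1\}^R$ and a uniform map $\pi:R\to[b]$. The *hashed game* is

$$g(t)=v\big(A\cup\{i\in R:x_i\oplus t_{\pi(i)}=1\}\big),\qquad t\in\{0,1\}^b.$$

Its Banzhaf vector is $\beta_j(g)=\mathbb E_tD_jg(t)$, with $t$ uniform. The *lift* of $Z\in\mathbb R^b$ is the vector in $\mathbb R^n$ with entries

$$\mathcal L(Z)_i=H\,\mathbf 1\{i\in R\}(1-2x_i)Z_{\pi(i)}.$$

**Decoding.** A *list* $B$ of length $2^d$ has entries $j_a\in[b]$, indexed by addresses $a\in\{0,1\}^d$. Its tests are

$$B^0=\bigoplus_a e_{j_a},\qquad B^c=\bigoplus_{a:\,a_c=1}e_{j_a}\quad(1\le c\le d).$$

Given a point $t$ and a threshold $\theta$, put $f=\mathbf 1\{g\ge\theta\}$ and read off an address by $a_c=\mathbf 1\{f(t\oplus B^c)\ne f(t)\}$. Define

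$$\psi^\theta(t,B)=\big(f(t\oplus B^0)-f(t)\big)(1-2t_{j_a})\,e_{j_a},\qquad \psi(t,B)=\int_{\mathbb R}\psi^\theta(t,B)\,d\theta.$$

The integral is a finite sum determined by $d+2$ values of $g$. For a list with one entry $j$, it equals $D_jg(t)e_j$.

**Corrections.** Longer lists find changes more often, but they may be decoded wrongly. For lists $B',B''$ of length $2^{d-1}$, let $B'B''$ be their concatenation, with $a_d=1$ on the second half. Set

$$\xi_d=\psi(t,B')+\psi(t,B'')-\psi(t,B'B''),\qquad N_d=b\,2^{-d}.$$

Random points are uniform, and random lists have independent uniform entries. Telescoping over the list length gives, with $B$ of length $b$,

$$\beta(g)=\mathbb E[\psi(t,B)\mid g]+\sum_{d=1}^DN_d\,\mathbb E[\xi_d\mid g]. \tag{2}$$

The *anchors* of $\xi_d$ are the $4d$ points

$$y_\alpha=t\oplus\varepsilon'B'^c\oplus\varepsilon''B''^c,\qquad \alpha=(c,\varepsilon',\varepsilon'')\in\{0,\dots,d-1\}\times\{0,1\}^2.$$

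Put

$$W(y,B')=\max_{0\le c<d}|g(y\oplus B'^c)-g(y)|,\qquad \mu_\alpha=\min\{W(y_\alpha,B'),\,W(y_\alpha,B'')\}.$$

We divide the correction among the anchors by setting $\xi^\alpha=\xi_d\,\mu_\alpha/\sum_{\alpha'}\mu_{\alpha'}$, with $0/0=0$. For each $\alpha$, the variables $y_\alpha,B',B''$ are independent and uniform, and they determine $t$. We therefore write $\xi^\alpha(y,B',B'')$, where $y=y_\alpha$.

> **Algorithm 1** (Single run)
>
> **Require:** oracle $v$, number of groups $b=2^D$, sample size $m\ge b/2$.
>
> 1. Draw $m$ independent triples $(g,t,B)$, with $B$ of length $b$. Average the lifts of $\psi(t,B)$.
> 2. For each $d\in[D]$ and each $\alpha$, with $N=N_d$:
>    - Draw $m$ independent *pilot* triples $(g,y,B')$. Let $\tau$ be $N$ times the average of $W(y,B')$. Define $p=\min\{1,W/\tau\}$, or $p=\mathbf 1\{W>0\}$ if $\tau=0$.
>    - Draw $m$ independent *seeds* $(g,y,B'_1)$. Keep each with probability $p(y,B'_1)$. For a discarded seed, set $Z=0$.
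>    - For a kept seed, draw fresh lists $B'_2,\dots,B'_N$ and $B''_1,\dots,B''_N$, and set
>    $$Z=N\,\frac{\sum_{l=1}^N\xi^\alpha(y,B'_l,B''_l)}{\sum_{l=1}^Np(y,B'_l)}.$$
>    - Average the lifts of the $m$ vectors $Z$.
> 3. Return the sum of all the averages.

Each triple uses a fresh hashed game, and each lift uses the data of its own game. Step 1, the pilots and the seeds form the first round of queries. The kept seeds are explored in the second round.

### 3.2 Single-Run Accuracy

**Lemma 3** (Hashing). *We have $\mathbb E\,\mathcal L(\beta(g))=\phi$. If $\zeta$ is the XOR of $l$ independent uniform unit vectors and $y$ is uniform, then for $q\in\{1,2\}$,*

$$\mathbb E|g(y\oplus\zeta)-g(y)|^q\le l\,\mathrm{NS}_q(h).$$

The next lemma says that a correction requires two independent changes seen from one anchor. This is why the dominant term of $\Gamma_h$ is a squared first moment.

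**Lemma 4** (Cancellation). *We have $\|\xi_d\|_1\le6\sum_\alpha\mu_\alpha$. Hence $\sum_\alpha\xi^\alpha=\xi_d$ and $\|\xi^\alpha\|_2\le6\mu_\alpha$.*

**Lemma 5** (Resampling). *Fix $(d,\alpha)$. Given the pilots and the data $(R,A,x,\pi)$ of its seed, $Z$ has mean $N\,\mathbb E[\xi^\alpha\mid g]$. Moreover,*

$$\mathbb E\|Z\|_2^2\le72D^2\,b\,\Gamma_h(v),$$

*and the expected number of kept seeds is at most $2m/N$.*

The proofs are in Appendix B.

### 3.3 Confidence Amplification and Main Guarantee

Let $\widetilde\phi$ be the coordinatewise median of $C\log(n/\delta)$ independent runs of Algorithm 1. Put $\Lambda=C\log^9(nm)$.

**Theorem 6.** *Let $v$ be any real-valued game. Let $1\le s\le n$ and $m\ge s$, and let $1/h$ be a power of two in $[2,2s]$. With probability at least $1-\delta$, the estimate $\widehat\phi=[\widetilde\phi]_s$ satisfies*

$$\|\widehat\phi-\phi\|_2\le\|\phi-[\phi]_s\|_2+\sqrt{\frac{\Lambda s\,\Gamma_h(v)}{m}}.$$

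*It uses two rounds and $O(m\log^4(2s)\log(n/\delta))$ evaluations in expectation.*

The additive part of the game can be removed by iteration, as in hard thresholding [Blumensath and Davies, 2009]. Start from $x^0=0$. Given $x^j$, compute the median estimate $\widetilde\phi^{\,j}$ for the game $v-\langle x^j,\cdot\rangle$, and set $x^{j+1}=[x^j+\widetilde\phi^{\,j}]_s$.

**Corollary 7.** *In the setting of Theorem 6, suppose $m\ge8\Lambda s$. With probability at least $1-K\delta$,*

$$\|x^K-\phi\|_2\le2\|\phi-[\phi]_s\|_2+2\sqrt{\frac{\Lambda s\,\Gamma_h(r)}m}+2^{-K}\|\phi\|_2 .$$

*Suppose further that $\phi$ is $s$-sparse, $h=1/2$ and $m\ge48\Lambda s/\epsilon$. Then the projection of $x^K$ onto the efficient vectors has Kernel SHAP loss at most $(1+\epsilon)L_\star+2\cdot4^{-K}\|\phi\|_2^2/n$.*

The proofs are in Appendix C. The last term is an iteration error of the same kind as in Theorem 7 of Parada et al. [2026].

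## 4 Optimality and the Cost of Approximate Structure

Call $\omega:(0,1/2]\to(0,1]$ a *regular envelope* if $\omega$ is nondecreasing, $\omega(h)/h$ is nonincreasing, and $\omega(h)\ge h$. Let $\mathcal N(s,\omega)$ be the class of games $v:2^{[n]}\to[0,1]$ with an $s$-sparse Shapley vector and with $\mathrm{NS}_1\le\omega$. Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 8.** *Let $\omega$ be a regular envelope. If $C_0\log(sm)\le s\le n$ and $m\ge C_0s\log^5n$, then*

$$\mathcal E_m(\mathcal N(s,\omega))^2=\widetilde\Theta\Big(\frac sm\min_{1/s\le h\le1/2}\frac{\omega(h)^2}h\Big).$$

*The lower bound already holds for games with at most $s$ non-dummy players.*

Thus the rate $s/m$ can be improved by more than logarithmic factors exactly when $\omega(h)$ falls correspondingly below $\sqrt h$ at some scale $h\ge1/s$.

Next we drop sparsity altogether. Let $\mathcal T(V,\sigma)$ be the class of games $v:2^{[n]}\to[0,1]$ for which some game $u$ has $I_1(u)\le V$ and $\|v-u\|\le\sigma$. The norm may be either $\|\cdot\|_\infty$ or $\|\cdot\|_{L_2}$.

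**Theorem 9.** *Let $V\ge1$, $0\le\sigma\le1$ and $C_0\le m\le n$. For either norm,*

$$\mathcal E_m(\mathcal T(V,\sigma))^2=\widetilde\Theta\left(\min\left\{1,\ \sigma^2+\frac{V^2}m+V\sqrt{\frac{\min\{1,V\sigma\}}{m}}\right\}\right).$$

For $V\sigma\le1$, this rate reaches its floor $\sigma^2$ at $m\approx(V/\sigma)^3$. Without the perturbation, the same accuracy is reached at $m\approx(V/\sigma)^2$. In particular, no estimator can guarantee squared error $\widetilde O(\sigma^2+V^2/m)$.

The third term does not follow from Theorem 8. In high dimensions, a game with $\mathrm{NS}_1(h)\le Vh+\sigma$ need not be close to a game of small total influence. Both lower bounds come from the following construction.

**Proposition 10** (Hard games). *Let $L=\log(km)$, $m\ge k\ge C_0L$ and $h_*\in[1/k,1]$. For every randomized adaptive algorithm making at most $m$ queries, there is a game $v$ on $k$ players such that:*

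*(i) $\|v\|_\infty\le CL$ and $I_2(v)\le CL$;*

*(ii) some game $u$ has $\|v-u\|_\infty\le CL\sqrt{h_*}$ and $I_1(u)\le C(L/\sqrt{h_*}+k/\sqrt m)$;*

*(iii) with probability at least $0.9$, the algorithm has squared error at least $ck/(mL^5)$ on $v$.*

The proof is in Appendix D, and Theorems 8 and 9 are deduced in Appendix E. The idea is that jumps of size $\sigma$ occurring at rate $V/\sigma$ have total influence $V$, while over distance $h$ they accumulate variance $V\sigma h$. We place such jumps on random subcubes of all dyadic widths in a suitable range. An adaptive algorithm may try to steer around them. However, each answer carries only $O(\log m)$ bits, and a Poisson tail bound shows that this is too little.

## 5 Conclusion

For bounded games with sparse Shapley vectors, one functional of the noise sensitivity determines the minimax error over each regular envelope class, up to logarithms and in the stated budget range. Two rounds of queries attain it. When small total influence holds only approximately, the perturbation enters the effective variance linearly, and the cost of reaching its level rises from quadratic to cubic.

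**Limitations and Future Directions.** The results are theoretical, and we report no experiments. The logarithmic factors are large and have not been optimized. The estimator takes $s$ and $h$ as inputs. The hard games are not monotone, so it remains open whether the cubic law also holds for approximately monotone games.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For each $k$ we have $H\,\mathbb P(|R|=k,\ i\in R)=1/n$. Hence $H\,\mathbb P(i\in R)=1$, and given $i\in R$, the size of $R\setminus\{i\}$ is uniform on $\{0,\dots,n-1\}$. Equivalently, draw $u$ uniformly from $[0,1]$ and put each other player in $R$ independently with probability $u$.

The other players then belong to $S$ independently with probability $p=u/2$ or $p=1-u/2$, according to $A$. This $p$ is uniform on $[0,1]$. Finally, $\int_0^1p^j(1-p)^{n-1-j}dp=\frac1n\binom{n-1}j^{-1}$ is the weight in (1) [Owen, 1972]. ∎

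*Proof of Lemma 2.* Fix a window and regard $v$ as a function $f$ on $\{0,1\}^R$, with Fourier coefficients $\hat f(T)$.

(a) Toggling the players one at a time gives $\mathbb E|f(S)-f(S')|\le h\sum_{i\in R}\mathbb E|D_if|$. An odd number of players of $T$ is toggled with probability at most $h|T|$. Therefore

$$\mathbb E(f(S)-f(S'))^2\le4h\sum_T|T|\hat f(T)^2=h\sum_{i\in R}\mathbb E(D_if)^2.$$

Average over windows, apply Lemma 1, and use $H\ge1$.

(b) By Lemma 1, $\phi=H\,\mathbb E\beta(f)$, where $\beta(f)$ is extended by zero outside $R$. Bessel's inequality gives $\|\beta(f)\|_2^2\le4\,\mathbb Ef^2$. Jensen's inequality completes the proof.

(c) Both $\mathrm{NS}_1$ and $\sqrt{\mathrm{NS}_2}$ are seminorms, so $\sqrt{\Gamma_h}$ is one. For an additive game, (a) gives $\mathrm{NS}_1^2\le\mathrm{NS}_2\le h\|a\|_2^2$.

(d) We have $\Gamma_{1/2}(r)\le3\,\mathrm{NS}_2(1/2)\le12\|r\|_{L_2}^2$. Let $\mathbb E^p$ denote averaging over sets that contain each player independently with probability $p$. Since $1/k=\int_0^1\binom nku^{k-1}(1-u)^{n-k}du$ and $r(\emptyset)=r([n])=0$,

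$$H\|r\|_{L_2}^2=\frac12\int_0^1\frac{\mathbb E^pr^2}{\min\{p,1-p\}}\,dp\le\frac12\int_0^1\frac{\mathbb E^pr^2}{p(1-p)}\,dp=\frac{nL_\star}2.$$

The last equality uses $\int_0^1p^{j-1}(1-p)^{n-j-1}dp=n/\big(\binom nj j(n-j)\big)$. ∎

## B Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* We have $\beta_j(g)=2\,\mathbb E_t[(2t_j-1)g(t)]$. The vector with entries $z_i=x_i\oplus t_{\pi(i)}$ is uniform on $\{0,1\}^R$ and independent of $\pi$. It satisfies $2z_i-1=(1-2x_i)(2t_{\pi(i)}-1)$. With $S=A\cup z$, Lemma 1 gives

$$\mathbb E\,\mathcal L(\beta(g))_i=H\,\mathbb E\big[\mathbf 1\{i\in R\}\,2(2z_i-1)v(S)\big]=H\,\mathbb E\big[\mathbf 1\{i\in R\}D_iv(S)\big]=\phi_i .$$

Flipping one coordinate of $g$ toggles each player of $R$ independently with probability $h$. This proves the second claim for $l=1$, with equality. For general $l$, the case $q=1$ follows from the triangle inequality. For $q=2$ and fixed $g$, the expectation equals $2\sum_T\hat g(T)^2(1-\rho_T^l)$, where $\rho_T=1-2|T|/b$. Now use $1-\rho^l\le l(1-\rho)$ for $|\rho|\le1$. ∎

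*Proof of Lemma 4.* Fix $\theta$, and let $\xi^\theta$ be the correction formed from $\psi^\theta$. Call an anchor $y$ *mixed* if there are $c,c'$ with

$$f(y\oplus B'^c)\ne f(y)\quad\text{and}\quad f(y\oplus B''^{c'})\ne f(y).$$

We claim that $\xi^\theta=0$ if no anchor is mixed.

For each $c$, the four anchors with first index $c$ form a square with directions $B'^c$ and $B''^c$. Any two edges of a square in different directions share a corner. So on each square, $f$ depends on at most one direction. If it depended on the first direction in one square and on the second in another, the common corner $t$ would be mixed. This leaves two cases. Write $B=B'B''$, and note that $B^c=B'^c\oplus B''^c$ for $c<d$, while $B^d=B''^0$.

*No square depends on the second direction.* Then $\psi^\theta(t,B'')=0$, the last address bit for $B$ is $0$, and all other tests of $B$ agree with those of $B'$. Hence $\psi^\theta(t,B)=\psi^\theta(t,B')$.

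*No square depends on the first direction.* Then $\psi^\theta(t,B')=0$, and the tests of $B$ with $c<d$ agree with those of $B''$. If $f(t\oplus B''^0)=f(t)$, both remaining terms vanish. Otherwise the last address bit is $1$, and $\psi^\theta(t,B)=\psi^\theta(t,B'')$.

This proves the claim. If $y_\alpha$ is mixed, then $|\theta-g(y_\alpha)|\le\mu_\alpha$. So $\xi^\theta$ vanishes outside a set of thresholds of measure at most $2\sum_\alpha\mu_\alpha$. Since $\|\xi^\theta\|_1\le3$, the lemma follows. ∎

*Proof of Lemma 5.* Condition on the pilots, the hashed game and $y$. The $N$ trials $(B'_l,B''_l)$ are independent and identically distributed. Write $\xi_l$, $p_l$, $W'_l$ and $W''_l$ for their values. Lemma 4 gives

$$\|\xi_l\|_2^2\le36\min\{W'_l,W''_l\}^2\le36\,p_lX_l,\qquad X_l:=W''_l(\tau+W''_l). \tag{3}$$

To check the second inequality, note that $p_lX_l\ge W'_lW''_l$ when $W'_l\le\tau$, and that $p_l=1$ otherwise. In particular, $p_l=0$ forces $\xi_l=0$.

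**Step 1: mean.** By exchangeability of the trials,

$$\mathbb EZ=N\,\mathbb E\Big[p_1\frac{\sum_l\xi_l}{\sum_lp_l}\Big]=\mathbb E\sum_l\xi_l=N\,\mathbb E\xi_1 .$$

Averaging over $y$ gives the first claim.

**Step 2: second moment.** In the same way,

$$\mathbb E\|Z\|_2^2=N\,\mathbb E\Big[\frac{\|\sum_l\xi_l\|_2^2}{\sum_lp_l}\Big].$$

Let $E_{l,j}$ indicate that $j$ occurs in the lists of trial $l$. Then $\mathbb EE_{l,j}\le2^d/b=1/N$, and $\xi_{l,j}=0$ unless $E_{l,j}=1$. By Cauchy–Schwarz,

$$\Big\|\sum_l\xi_l\Big\|_2^2\le\sum_l\|\xi_l\|_2^2+\sum_{l\ne l'}\sum_j\xi_{l,j}^2E_{l',j}.$$

Divide by $\sum_lp_l$ and take expectations. Each $X_l$ is independent of $p_1,\dots,p_N$. So by (3), the first sum contributes at most $36\,\mathbb EX_1$.

In the term $(l,l')$, delete $p_{l'}$ from the denominator. Trial $l'$ is then independent of the remaining factors, so $E_{l',j}$ contributes a factor at most $1/N$. By (3) and exchangeability of the other $N-1$ trials, the term is at most $36\,\mathbb EX_1/(N(N-1))$. Summing gives $\mathbb E\|Z\|_2^2\le72N\,\mathbb EX_1$.

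Now remove the conditioning. The threshold $\tau$ is independent of the seed and has mean $N\,\mathbb EW$. By Lemma 3, $N\,\mathbb EW^q\le Nd\,2^{d-1}\mathrm{NS}_q\le Db\,\mathrm{NS}_q$. Therefore

$$\mathbb E\|Z\|_2^2\le72\big((N\,\mathbb EW)^2+N\,\mathbb EW^2\big)\le72D^2\,b\,\Gamma_h(v).$$

**Step 3: cost.** Let $W_{\rm sum}$ be the sum of the pilot values. Since $m\ge N$,

$$p_1\le\frac{2m}N\cdot\frac{W'_1}{W'_1+W_{\rm sum}}.$$

The seed and the $m$ pilots are exchangeable, so the last ratio has mean at most $1/(m+1)$. Hence $\mathbb Ep_1\le2/N$. ∎

## C Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* One evaluation of $\xi^\alpha$ takes $O(D^2)$ queries. There are at most $5D^2$ averages, and each uses $O(m)$ trials in expectation by Lemma 5. This gives the query bound.

**Step 1: one run on a fixed support.** Each average is formed from $m$ vectors $Y=\mathcal L(Z)$ that are independent given the pilots. For the first step of the algorithm, take $Z=\psi(t,B)$. Then $\|Z\|_2\le|g(t\oplus B^0)-g(t)|$, so $\mathbb E\|Z\|_2^2\le b\,\mathrm{NS}_2$ by Lemma 3. Thus the second-moment bound of Lemma 5 holds for every average. By (2) and Lemmas 3–5, the means of the averages sum to $\phi$.

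Fix $U\subseteq[n]$ with $|U|\le s$. Call a hash *overloaded* if some group contains more than $\ell=C(s/b+\log(nm))$ players of $U$. By a Chernoff bound, this has probability at most $(nm)^{-10}$. Let $Y^\circ$ be the restriction $Y_U$, replaced by zero if its hash is overloaded. Then

$$\mathbb E\|Y^\circ\|_2^2\le H^2\ell\,\mathbb E\|Z\|_2^2,\qquad \|\mathbb EY^\circ-\mathbb EY_U\|_2^2\le(nm)^{-10}H^2s\,\mathbb E\|Z\|_2^2,$$

where the second bound is Cauchy–Schwarz. By Lemma 5, the conditional mean of $Y^\circ$ does not depend on the pilots.

Let $\phi^\circ$ be the output obtained by using $Y^\circ$ in place of $Y$. Since $b\le2s$, we have $\ell b\le Cs\log(nm)$. The triangle inequality over the averages gives

$$\mathbb E\|\phi^\circ-\phi_U\|_2^2\le C\,D^4\cdot\frac{H^2\ell\,D^2b\,\Gamma_h}{m}\le\frac{\Lambda s\Gamma_h}{72m},$$

for a suitable constant in $\Lambda$. With probability at least $7/8$ no hash is overloaded, and then $\phi^\circ$ equals the true output on $U$.

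**Step 2: medians.** Let $\eta_i$ be the smallest number such that the error of one run in coordinate $i$ exceeds $\eta_i$ with probability at most $1/4$. This number does not depend on $U$. By Step 1 and Markov's inequality, $\eta_i^2\le8\,\mathbb E(\phi_i^\circ-\phi_i)^2$ for $i\in U$.

With probability at least $1-\delta$, every coordinate of the median has error at most $\eta_i$. On this event,

$$\|(\widetilde\phi-\phi)_U\|_2\le\eta:=\frac13\sqrt{\frac{\Lambda s\Gamma_h}m}\qquad\text{for all }|U|\le s. \tag{4}$$

**Step 3: thresholding.** Let $T$ and $\widehat T$ index the $s$ largest entries of $\phi$ and $\widetilde\phi$. Then $\|\widetilde\phi_{T\setminus\widehat T}\|_2\le\|\widetilde\phi_{\widehat T\setminus T}\|_2$, so (4) gives

$$\|\phi_{T\setminus\widehat T}\|_2\le\|\phi_{\widehat T\setminus T}\|_2+2\eta.$$

It follows that $\|\phi_{\widehat T^c}\|_2\le\|\phi_{T^c}\|_2+2\eta$. The error on $\widehat T$ adds at most $\eta$. ∎

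*Proof of Corollary 7.* The game $v-\langle x^j,\cdot\rangle$ has Shapley vector $\phi-x^j$. Hence $x^j+\widetilde\phi^{\,j}$ satisfies (4), with $\Gamma_h$ evaluated on that game. Let $\epsilon_j=\|x^j-\phi\|_2$. By Lemma 2(c), the square root of this $\Gamma_h$ is at most $\sqrt{\Gamma_h(r)}+\sqrt2\,\epsilon_j$. Step 3 above and $m\ge8\Lambda s$ give

$$\epsilon_{j+1}\le\|\phi-[\phi]_s\|_2+\sqrt{\Lambda s\Gamma_h(r)/m}+\epsilon_j/2.$$

Iterating proves the first claim. Projection onto the efficient vectors does not increase the distance to $\phi$. The second claim now follows from Lemma 2(d) and the loss identity of Section 2. ∎

## D Proof of Proposition 10

We fix a large constant $C_1$, then a large constant $C_2$, then a small constant $c_1$, and finally take $C_0$ large. We construct a random game and show that, for each deterministic algorithm, (i), (ii) and the error bound in (iii) hold together with probability at least $0.9$. Averaging over the randomness of the algorithm then gives the proposition.

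### D.1 The hard distribution

Let $d(z,z')$ be the Hamming distance on $\{0,1\}^k$, divided by $k$. Let $\mathcal R$ be the set of powers of two in $[C_1L,k]$, and let $r_0$ be its least element. In this appendix, $r$ denotes an element of $\mathcal R$.

A *term* of width $r$ is a pair $P=(J,a)\in[k]^r\times\{0,1\}^r$. We write $z\in P$ if $z_J=a$. Let $\nu_r$ be the product of the uniform probability measure on $J$ and counting measure on $a$. Then

$$\int\mathbf 1_P(z)\mathbf 1_P(z')\,d\nu_r=(1-d(z,z'))^r. \tag{5}$$

Draw the following objects independently.

- A standard Gaussian vector $w\in\mathbb R^k$. Put $\gamma^2=c_1/(mL^5)$.
- For each $r\in\mathcal R$, a centered Gaussian field with covariance $\min\{h_*,1/r\}(1-d)^r$. Also draw independent $N(0,1/k)$ noise at every point. Let $e$ be the sum of all these fields.
- For each $r\in\mathcal R$ with $r<1/h_*$, a Poisson process $\Pi_r$ of terms with intensity $K_r\nu_r$, where $K_r=1/(rh_*)$. Give each of its terms a standard Gaussian mark $g_P$, and put $G=\sqrt{h_*}\sum_r\sum_{P\in\Pi_r}g_P\mathbf 1_P$.

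Let $\mathrm{clip}$ truncate to $[-C_1L,C_1L]$. Let $T$ be truncation followed by rounding to the nearest multiple of $m^{-2}$. Define

$$F(z)=\gamma\langle w,z\rangle+G(z)+e(z),\qquad \chi(z)=\max\Big\{0,\,1-\Big|\frac{6|z|}k-3\Big|\Big\},\qquad v=\chi\cdot T(F).$$

The cutoff $\chi$ vanishes unless $k/3<|z|<2k/3$, and it changes by at most $6/k$ along an edge.

### D.2 Regularity and the Shapley vector

**Property (i).** By (5), the width-$r$ part of $G$ has covariance $(1-d)^r/r$. So for neighboring points $z,z'$, we have $\mathbb E(F(z)-F(z'))^2\le CL/k$. The same bound holds for $v$, because $k\ge L$. Hence $\mathbb EI_2(v)\le CL$, and (i) holds with probability at least $0.99$ by Markov's inequality.

**Property (ii).** Put $u_0=\chi\cdot\mathrm{clip}(\gamma\langle w,z\rangle+G)$. The terms of width $r$ that separate two neighbors have $\nu_r$-measure at most $2r/k$. Therefore

$$\mathbb EI_1(u_0)\le k\gamma+\sqrt{h_*}\sum_r2rK_r+6C_1L\le k/\sqrt m+CL/\sqrt{h_*}.$$

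We have $|v-u_0|\le|e|+m^{-2}$, and $e(z)$ is Gaussian with variance at most $CLh_*$. So at each point, $|v-u_0|$ exceeds $CL\sqrt{h_*}$ with probability at most $(km)^{-10}$. Define $u=v$ at those points and $u=u_0$ elsewhere. This raises the expected influence by at most $CLk(km)^{-10}$. Thus (ii) holds with probability at least $0.99$.

**The Shapley vector.** For a game $f$ that vanishes on the empty and full coalitions, collecting coefficients in (1) gives

$$\phi(f)=\sum_{j=1}^{k-1}\frac k{j(k-j)}\,\mathbb E_{|z|=j}\Big[f(z)\Big(z-\frac jk\mathbf 1\Big)\Big]. \tag{6}$$

Let $\bar w$ be the projection of $w$ onto $\mathbf 1^\perp$, and let $\chi_j$ be the value of $\chi$ on layer $j$. Then (6) gives $\phi(\chi\langle w,\cdot\rangle)=a_0\bar w$, where $a_0=\sum_j\chi_j/(k-1)\ge1/10$.

For any random field $f$, (6) also gives

$$\mathbb E\|\phi(\chi f)\|_2^2\le Ck\max_{k/3\le j\le2k/3}\mathbb E_{z,z'}\big|\mathbb E f(z)f(z')\big|, \tag{7}$$

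where $z,z'$ are independent and uniform on layer $j$. We apply this twice.

For $f=G+e$, the covariance is at most $C(1-d)^{r_0}$. Also $d(z,z')\ge1/4$ except with probability $e^{-ck}$, by the hypergeometric tail bound. So the maximum in (7) is at most $Cm^{-4}$.

For $f=F-T(F)$, note that

$$\mathbb E\exp(\pm G(z))=\exp\Big(\sum_rK_r\big(\exp(h_*/2)-1\big)\Big)\le C,$$

while the Gaussian part of $F(z)$ has bounded variance. Hence $\mathbb E\exp|F(z)|\le C$, and $\mathbb Ef(z)^2\le Cm^{-4}+C\exp(-C_1L)\le Cm^{-4}$.

Together these give

$$\mathbb E\|\phi(v)-a_0\gamma\bar w\|_2^2\le Ck\,m^{-4}. \tag{8}$$

### D.3 The noise cannot be avoided

Fix a deterministic algorithm. We may assume that it makes exactly $m$ distinct queries. Each query has at most $(km)^3$ possible answers. So the list of queries belongs to a fixed family $\mathcal X$ with $|\mathcal X|\le\exp(3mL)$.

Write a list $z_1,\dots,z_m$ as the rows of a matrix $X$. Let $\Sigma_X$ be the covariance matrix of $G+e$ on this list, conditional on the Poisson processes. For $y\in\mathbb R^m$, define

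$$y(P)=\sum_{j:\,z_j\in P}y_j,\qquad |y|_r=\int|y(P)|\,d\nu_r .$$

By (5),

$$y^\top\Sigma_Xy=\frac{\|y\|_2^2}k+\sum_r\min\{h_*,1/r\}\int y(P)^2d\nu_r+h_*\sum_r\sum_{P\in\Pi_r}y(P)^2. \tag{9}$$

**Lemma 11** (Uniform noise bound). *With probability at least $0.99$ over the Poisson processes, all $X\in\mathcal X$, $y\in\mathbb R^m$ and $r\in\mathcal R$ satisfy*

$$|y|_r^2\le C\,r\,mL\;y^\top\Sigma_Xy,\qquad \|y\|_1^2\le km\;y^\top\Sigma_Xy .$$

*Proof.* The second bound is immediate from (9). The terms containing at least one query have $\nu_r$-measure at most $m$. So for $r\ge1/h_*$, the first bound follows from (9) and Cauchy–Schwarz.

Now fix $X$ and $r<1/h_*$. Write $K=K_r>1$ and $M=C_2mL$, and recall that $h_*K=1/r$. By homogeneity, assume $|y|_r=1$. We must show that $y^\top\Sigma_Xy\ge c/(rM)$. This follows from (9) if $\|y\|_2\ge1$ or if $\int y(P)^2d\nu_r\ge K/M$. Let $\mathcal Y$ be the set of the remaining vectors $y$. It does not depend on the Poisson processes.

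**Step 1: one vector.** For $y\in\mathcal Y$, put $t(P)=\min\{|y(P)|,\,2K/M\}$. Then

$$\int t\,d\nu_r\ge1-\frac M{2K}\int y(P)^2d\nu_r\ge\frac12 .$$

The Poisson lower-tail bound states that a Poisson sum with summands in $[0,t_{\max}]$ and mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/(8t_{\max}))$. Here $\mu\ge K/2$ and $t_{\max}=2K/M$. Hence

$$\mathbb P\Big(\sum_{P\in\Pi_r}|y(P)|\le K/4\Big)\le\exp(-M/32). \tag{10}$$

The number of terms of $\Pi_r$ that contain a query is Poisson with mean at most $Km$. It exceeds $6KM$ with probability at most $\exp(-M)$.

**Step 2: all vectors.** The set $\mathcal Y$ lies in the Euclidean unit ball. So it contains a net of radius $1/(48M\sqrt m)$ and size at most $(144M\sqrt m)^m$. For large $C_2$, a union bound over this net, over $\mathcal X$ and over $\mathcal R$ excludes all the bad events of Step 1 with probability at least $0.99$.

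Moving from $y\in\mathcal Y$ to a nearest net point changes each $y(P)$ by at most $1/(48M)$. Therefore

$$\sum_{P\in\Pi_r}|y(P)|\ge\frac K4-\frac{6KM}{48M}=\frac K8.$$

Cauchy–Schwarz over the at most $6KM$ relevant terms gives $\sum_{P\in\Pi_r}y(P)^2\ge K/(384M)$. Now apply (9). ∎

**Lemma 12** (Chaining). *Suppose $\lambda\in\mathbb R^m$ satisfies $|\lambda_j|\le A$ and $|\lambda_j-\lambda_{j'}|\le A\sqrt{d(z_j,z_{j'})}$ for all $j,j'$. Then for all $y\in\mathbb R^m$,*

$$|\langle y,\lambda\rangle|\le CA\sqrt L\,\Big(\sum_{r\in\mathcal R}\frac{|y|_r}{\sqrt r}+\frac{\|y\|_1}{\sqrt k}\Big).$$

*Proof.* Draw a sequence of independent uniform coordinates. At level $r$, partition the queries into cells according to their values on the first $r$ of these coordinates. The partitions are nested.

Two queries at distance at least $4L/r$ share a level-$r$ cell with probability at most $\exp(-4L)$. So with probability at least $1/2$, every cell at every level $r$ has diameter at most $4L/r$.

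On this event, choose a representative query in each cell. Expand $\lambda_j$ as its value at the level-$r_0$ representative, plus the differences between successive representatives, plus a last difference ending at $z_j$. The piece at level $r$ is constant on each level-$r$ cell and has magnitude at most $CA\sqrt{L/r}$. For the first piece, this uses $r_0\le2C_1L$. The last piece has magnitude at most $CA\sqrt{L/k}$. Thus

$$|\langle y,\lambda\rangle|\le CA\sqrt L\,\Big(\sum_r\frac1{\sqrt r}\sum_{\text{level-}r\text{ cells}}|y(\text{cell})|+\frac{\|y\|_1}{\sqrt k}\Big).$$

The inner sum has expectation $|y|_r$. Taking expectations over the event loses a factor of at most two. ∎

### D.4 The posterior

Work on the event of Lemma 11. Since $|\mathcal R|\le CL$, the two lemmas give, for every $X\in\mathcal X$ and every $\lambda$ as in Lemma 12,

$$\lambda^\top\Sigma_X^{-1}\lambda=\sup_{y\ne0}\frac{\langle y,\lambda\rangle^2}{y^\top\Sigma_Xy}\le CA^2L^4m .$$

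Apply this to $\lambda=\gamma Xw'$, where $w'$ is a fresh standard Gaussian vector. The least admissible $A$ is the largest absolute value among at most $m^2$ centered Gaussians, each of variance at most $k\gamma^2$. So $\mathbb EA^2\le Ck\gamma^2L$. For small $c_1$, averaging over $w'$ gives

$$\operatorname{tr}\big(\gamma^2X^\top\Sigma_X^{-1}X\big)\le CL^5mk\gamma^2\le k/4\qquad\text{for all }X\in\mathcal X. \tag{11}$$

Now condition on the Poisson processes and on the real numbers $F(z_1),\dots,F(z_m)$ observed along the run. These numbers determine the answers, and hence the queries and the output. Each query is a function of the earlier observations. So the likelihood of $w$ is the $N(\gamma Xw,\Sigma_X)$ density at the realized list $X$. The posterior of $w$ is therefore Gaussian, with covariance

$$\big(I+\gamma^2X^\top\Sigma_X^{-1}X\big)^{-1}.$$

By (11), at least $3k/4$ eigenvalues of this matrix are at least $1/2$. Hence there is a subspace of $\mathbf 1^\perp$, of dimension at least $k/2$, on which $\bar w$ has posterior covariance at least $I/2$.

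Anderson's inequality states that, among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean. It follows that any estimate lies within $\sqrt{k/8}$ of $\bar w$ with posterior probability at most $\mathbb P(\chi^2_{\lceil k/2\rceil}\le k/4)\le0.01$.

By (8) and Markov's inequality, $\|\phi(v)-a_0\gamma\bar w\|_2\le\frac12a_0\gamma\sqrt{k/8}$ with probability at least $0.99$. Outside five events of probability at most $0.01$ each, (i) and (ii) hold and

$$\|\widehat\phi-\phi(v)\|_2^2\ge\frac{a_0^2\gamma^2k}{32}\ge\frac{ck}{mL^5}. \qquad ∎$$

## E Proofs of Theorems 8 and 9

For the upper bounds, run Theorem 6 with $\delta=1/10$ and sample size $m'=\lfloor cm/\log^5n\rfloor$, and stop if $m$ queries are exceeded. By Markov's inequality, this succeeds with probability at least $2/3$.

For the lower bounds, take the game $v$ of Proposition 10, add dummy players, and use

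$$v_a=\frac12+\frac{c\,a}{L}\,v,\qquad 0\le a\le2.$$

For a small enough constant $c$, this game takes values in $[0,1]$. It has $I_2(v_a)\le a^2$ and hence $I_1(v_a)\le a\sqrt k$. It forces squared error $\widetilde\Omega(a^2k/m)$.

*Proof of Theorem 8.* Let $\Gamma^*$ be the minimum in the statement. Note that $\Gamma^*\le2$.

**Upper bound.** Round a minimizing $h$ down to a power of two. This at most doubles $\omega(h)^2/h$. Since $v$ takes values in $[0,1]$ and $\omega(h)\ge h$, we have $\mathrm{NS}_2\le\mathrm{NS}_1\le\omega(h)^2/h$. So $\Gamma_h(v)\le4\Gamma^*$. Also $m'\ge s$, so Theorem 6 applies.

**Lower bound.** Take $k=s$, $h_*=1$ and $a=\sqrt{\Gamma^*}$. By Lemma 2(a) and $\mathrm{NS}_1\le\sqrt{\mathrm{NS}_2}$, the game $v_a$ satisfies

$$\mathrm{NS}_1(h)\le\min\big\{\sqrt{\Gamma^*h},\ h\sqrt{s\Gamma^*}\big\}.$$

For $h\ge1/s$, the first expression is at most $\omega(h)$ by the definition of $\Gamma^*$. For $h<1/s$, the second is at most $hs\,\omega(1/s)\le\omega(h)$. So $v_a\in\mathcal N(s,\omega)$. ∎

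*Proof of Theorem 9.* Put $\kappa^2=\min\{1,V\sigma\}$. Since $\|\cdot\|_{L_2}\le\|\cdot\|_\infty$, it suffices to prove the upper bound for the $L_2$ class and the lower bound for the $L_\infty$ class.

**Upper bound.** By Lemma 2(b), the output $0$ has squared error $\widetilde O(1)$. This gives the first term of the minimum and also covers the case $m'=0$.

For any $s$, Lemma 2(b) and $\|\phi(u)\|_1\le V$ give

$$\|\phi-[\phi]_s\|_2\le\|\phi(v)-[\phi(u)]_s\|_2\le2H\sigma+V/\sqrt s .$$

Moreover, $\mathrm{NS}_2(h)\le\mathrm{NS}_1(h)\le\min\{1,Vh+2\sigma\}$. If $V\sigma\le1$, take an admissible $h$ within a factor of two of $\max\{1/s,\sigma/V\}$. Otherwise take $h=1/2$. In both cases $\Gamma_h(v)\le C(V^2/s+\kappa^2)$. For $s\le m'$, Theorem 6 gives squared error

$$\widetilde O\Big(\sigma^2+\frac{V^2}s+\frac{s\kappa^2}m\Big).$$

Choose $s=\min\{m',\lceil V\sqrt m/\kappa\rceil\}$, with $s=m'$ if $\kappa=0$.

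**Lower bound.** We prove one bound for each term.

*The term $\sigma^2$.* Take $k=m$, $h_*=1$ and $a=\sigma$. Then $v_a$ is within $\sigma$ of a constant game, and the squared error is $\widetilde\Omega(\sigma^2)$.

*The term $V^2/m$.* Take $k=m$, $h_*=1$ and $a=\min\{1,V/\sqrt m\}$. Then $I_1(v_a)\le V$, and the squared error is $\widetilde\Omega(\min\{1,V^2/m\})$.

*The term $V\kappa/\sqrt m$.* If $\kappa\sqrt m\le V$, this term is at most $V^2/m$ and the previous case covers it. Otherwise take

$$k=\lceil V\sqrt m/\kappa\rceil,\qquad h_*=\kappa^2/V^2,\qquad a=\kappa.$$

Then $\sqrt m\le k\le m$ and $1/k\le h_*\le1$, so Proposition 10 applies once the constant lower bound on $m$ is large enough. By (ii), $v_a$ is within $\kappa\sqrt{h_*}=\kappa^2/V\le\sigma$ of a game whose total influence is at most

$$cC\kappa\Big(\frac1{\sqrt{h_*}}+\frac k{\sqrt m}\Big)\le V.$$

Hence $v_a\in\mathcal T(V,\sigma)$, and the squared error is $\widetilde\Omega(\kappa^2k/m)=\widetilde\Omega(V\kappa/\sqrt m)$. ∎
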